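# Functional versus Multivariate Learning: a Resolution Threshold for Functional Multi-Layer Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

A functional Multi-Layer Perceptron (MLP) uses the locations at which its input functions are measured. A multivariate method, such as a numerical MLP, does not. We determine what this information is worth in terms of minimax rates. The inputs are $n$ non-degenerate Gaussian functions of regularity $s>u/2+1$ on the $u$-dimensional torus, measured with Gaussian noise at common points. The target is a functional MLP of fixed architecture whose weight functions have regularity $r>s$.

For curves ($u=1$), the locations do not improve the rate. For $u\ge2$ and uniform random locations, multivariate methods can exploit only $s$ of the $r$ derivatives. For $u\ge 2$ and a regular grid with $L$ points per axis, there is a threshold. Multivariate methods reach the functional rate when $L\le c\sqrt{n/\log n}$, and all of them lose a power of $n$ when $L\ge n^{1/2+\epsilon}$. Refining the grid can therefore make the best multivariate method polynomially worse. The main tool is that smooth symmetric functions of the points of a fine grid are almost invariant under planar Hamiltonian flows.

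## 1 Introduction

Functional Data Analysis (see Ramsay and Silverman (1997)) treats the measurements made on an individual as values of a function. When all individuals are measured at the same points, the data are also an ordinary table, to which any multivariate method applies. The functional point of view then adds one piece of information: the location attached to each column.

Rossi and Conan-Guez (2005) proved universal approximation and consistency for functional MLP. In their section 5.1, they argued that this model should be preferred to a numerical MLP even on a regular grid, and they supported the claim by experiments. They also called for comparisons with support vector machines and boosted trees.

Their claim is delicate, because a multivariate method may rebuild the missing geometry. Neighboring columns are strongly correlated, and this has been used to reorder variables into curves (Chen et al. (2011)) and shuffled pixels into images (Le Roux et al. (2007)). A proof that the functional approach is better has to defeat every such reconstruction.

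In this paper, we compare the functional MLP with all methods that are invariant under permutations of the columns. We work with $n$ smooth, non-degenerate Gaussian functions of regularity $s$ on the $u$-dimensional torus, each measured with noise at the same $m$ points. The weight functions have regularity $r\ge s$. Let

$$\rho_n(\nu)=n^{-2\nu/(2\nu+u)}.$$

Up to constants, the minimax risk is $1/m$ plus the following term.

| Domain and design | Functional methods | Multivariate methods |
|---|---|---|
| $u=1$, random points or grid | $\rho_n(r+s)$ | $\rho_n(r+s)$ |
| $u\ge2$, random points | $\rho_n(r+s)$ | $\rho_n(2s)$ |
| $u\ge2$, grid, $L\le c\sqrt{n/\log n}$ | $\rho_n(r+s)$ | $\rho_n(r+s)$ |
| $u\ge2$, grid, $L\ge n^{1/2+\epsilon}$ | $\rho_n(r+s)$ | $\rho_n(2s)$ |

The last two lines are the main result. For images ($u=2$), the transition takes place when the number of pixels is roughly the number of examples.

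Section 2 describes the model. Section 3 locates the threshold through two results that do not depend on the prediction task. Section 4 gives the minimax rates, and section 5 relates them to earlier work. All proofs are in section 7.

## 2 Functional and multivariate methods

### 2.1 Functional data

Let $Z=(\mathbb R/\mathbb Z)^u$, with its geodesic distance $|x-y|$ and its uniform probability $\mu$. We write $\langle f,g\rangle=\int fg\,d\mu$ and $\|g\|_{C^j}=\max_{|\alpha|\le j}\|\partial^\alpha g\|_\infty$. The Sobolev space $H^a$ has norm

$$\|g\|_a^2=\sum_{q\in\mathbb Z^u}[q]^{2a}|\hat g(q)|^2,\qquad [q]^2=1+4\pi^2|q|^2 .$$

We denote by $\theta_1,\dots,\theta_{2u}$ the functions $\cos 2\pi x_b$ and $\sin 2\pi x_b$, $1\le b\le u$.

Let $G$ be a continuous centered Gaussian function on $Z$ with covariance kernel $\Gamma$. Its reproducing kernel Hilbert space is $\mathcal H_\Gamma$, with norm $\|\cdot\|_\Gamma$. For any finite signed measure $\lambda$,

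$$E\Big(\int G\,d\lambda\Big)^2=\sup_{\|g\|_\Gamma\le1}\Big(\int g\,d\lambda\Big)^2. \tag{1}$$

We fix integers $r\ge s>u/2+1$ and a real $\kappa\ge2$. The inputs $G^0,\dots,G^n$ are independent copies of $G$. The kernel $\Gamma$ is unknown and *admissible*, in the following sense (hypothesis $H_a$):

1. $\|g\|_s\le\kappa\|g\|_\Gamma$ for all $g\in\mathcal H_\Gamma$;
2. each $\theta_b$ belongs to $\mathcal H_\Gamma$, and $\|\theta_b\|_\Gamma\le\kappa\|\theta_b\|_s$.

The first condition is smoothness. The second is a weak non-degeneracy condition, which ensures that $G$ separates points. For instance, a stationary field is admissible for large $\kappa$ if its Fourier coefficients have variances $O([q]^{-2s})$ that do not vanish for $|q|=1$. Stationarity is not assumed.

### 2.2 Functional MLP

We use the model of Rossi and Conan-Guez (2005),

$$H(g)=U\big(w,\langle f_1,g\rangle,\dots,\langle f_k,g\rangle\big),$$

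under the following conditions (hypothesis $H_b$):

1. $U:W\times\mathbb R^k\to[-1,1]$ is a known Lipschitz function, and $W$ is a compact subset of a Euclidean space;
2. for some $w^*\in W$, the function $U_*(a)=U(w^*,a,0,\dots,0)$ is $C^1$ near $0$, with $U_*'(0)\ne0$;
3. $w\in W$ and the weight functions $f_l$ are unknown, with $\|f_l\|_{C^r}\le1$.

This covers, for instance, tanh networks of any fixed depth and width with bounded parameters.

### 2.3 Function observations

For $\mathbf x=(x_1,\dots,x_m)\in Z^m$, let $g(\mathbf x)=(g(x_j))_{j\le m}$. We assume (hypothesis $H_c$):

1. $Y^i=G^i(\mathbf x)+\sigma\varepsilon^i$ for $0\le i\le n$, where $\sigma>0$ is fixed and $\varepsilon^i\sim N(0,I_m)$;
2. $T^i=H(G^i)+\xi^i$ for $1\le i\le n$, where $\xi^i\sim N(0,1)$;
3. either the $x_j$ are i.i.d. with law $\mu$ (*random design*), or $m=L^u$ and $\mathbf x$ enumerates $(L^{-1}\mathbb Z/\mathbb Z)^u$ in some order (*grid design*);
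4. the design, the functions and all the errors are independent.

The $j$-th *column* of the data is $(Y^i_j)_{0\le i\le n}$. We write $\langle a,b\rangle_m=\frac1m\sum_ja_jb_j$ and $|a|_m^2=\langle a,a\rangle_m$. On sampled data, a functional MLP replaces $\langle f_l,G^i\rangle$ by $\langle f_l(\mathbf x),Y^i\rangle_m$.

### 2.4 Two classes of methods

**Definition 1.** A *functional method* is any prediction $\widehat T$, possibly randomized, computed from $\mathbf x$, $(Y^i,T^i)_{1\le i\le n}$ and $Y^0$. It is a *multivariate method* if it does not use $\mathbf x$ and if its law given the data is unchanged when the columns are permuted.

A fully connected network with i.i.d. initial weights is a multivariate method, whether it is trained by gradient descent, conjugate gradient or Adam, with or without weight decay and cross-validation. So are partial least squares, support vector machines with radial kernels, random forests and boosted trees, if ties are broken at random. Any procedure that ignores $\mathbf x$ becomes multivariate if it starts by shuffling the columns.

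The risk of a method is $E(\widehat T-H(G^0))^2$. We denote by $R_{\rm fun}$ and $R_{\rm mul}$ the minimax risks of the two classes, the supremum being over all $(\Gamma,w,f_1,\dots,f_k)$ allowed by $H_a$ and $H_b$. Methods may know the type of design and $u,s,r,\kappa,\sigma,U$. Unless stated otherwise, the positive constants $c,C,n_0$ and those implied by $\asymp$ depend only on these quantities.

## 3 The resolution threshold

### 3.1 Coarse grids

A coarse grid can be recovered exactly from unlabeled data, up to a short list.

**Theorem 1.** *Assume $H_a$ and $H_c$ with the grid design. There are $c,C$ such that, if $n\ge n_0$ and $L\le c\sqrt{n/\log n}$, one can compute from $Y^1,\dots,Y^n$ a list of at most $Cm$ elements of $Z^m$ that contains $\mathbf x$ with probability at least $1-1/n$. This holds whatever the order in which $\mathbf x$ enumerates the grid.*

### 3.2 Fine grids

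Let $u\ge2$. To a smooth function $\chi$ on $Z$ we associate the planar Hamiltonian vector field

$$V=(\partial_u\chi,0,\dots,0,-\partial_1\chi). \tag{2}$$

It has no divergence, so its flow $\phi^\tau$ preserves $\mu$.

For $\mathbf y\in Z^m$, consider the array $(G^i(y_j)+\sigma\varepsilon^i_j)_{i,j}$ with its columns put in uniformly random order. Let $P_{\mathbf y}$ be the joint law of this array and of the functions $G^0,\dots,G^n$.

**Theorem 2.** *Let $u\ge2$, let $p\ge1$ be an integer and let $K\ge1$. Let $G^0,\dots,G^n$ be i.i.d. centered Gaussian functions with $C^{p+1}$ paths. Assume that $\|\chi\|_\infty\le K$ and that, for $1\le|\alpha|\le p+1$, $x\in Z$ and $|\tau|\le1$,*

$$\big(E|\partial^\alpha G^0(x)|^2\big)^{1/2}\le Kn^{\frac{|\alpha|-1}2},\qquad |\partial^\alpha\phi^\tau(x)|\le Kn^{\frac{|\alpha|-1}2},\qquad |\partial^\alpha\chi(x)|\le Kn^{\frac{|\alpha|}2}.$$

*If $\mathbf x$ is the grid and $L\ge\sqrt n$, then for $|\tau|\le1$,*

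$$\mathrm{TV}\big(P_{\mathbf x},P_{\phi^\tau(\mathbf x)}\big)\le C\,L^{u+2}\Big(\frac{\sqrt n}{L}\Big)^{p+1},$$

*where $C$ depends only on $u,p,K,\sigma$.*

### 3.3 Discussion

A fixed Gaussian field with $C^\infty$ paths and a fixed smooth $\chi$ satisfy the hypotheses of theorem 2 for every $p$. When $L\ge n^{1/2+\epsilon}$, the distance then decays faster than any power of $n$. An observer who knows the functions exactly cannot tell the grid from its warped image, although the points may have moved by a distance of order one.

The scale $\sqrt n$ has a simple meaning. A column holds about $n$ noisy values, which locate its point to within about $n^{-1/2}$. If the mesh is larger than this, neighbors can be identified and positions follow by counting steps. Theorem 2 shows that once the mesh is polynomially smaller, pooling all the columns does not make up for this loss.

## 4 Minimax rates

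### 4.1 Main result

**Theorem 3.** *Assume $H_a$, $H_b$ and $H_c$. The following holds for $n\ge n_0$, uniformly in $m$.*

1. *For both designs, $R_{\rm fun}\asymp\rho_n(r+s)+1/m$. This rate is reached by a functional MLP chosen by least squares in a finite set.*
2. *If $u=1$, then for both designs $R_{\rm mul}\asymp\rho_n(r+s)+1/m$.*
3. *If $u\ge2$, then for the random design $R_{\rm mul}\asymp\rho_n(2s)+1/m$.*
4. *If $u\ge2$, then for the grid design*

$$R_{\rm mul}\asymp\begin{cases}\rho_n(r+s)+1/m&\text{if } L\le c\sqrt{n/\log n},\\ \rho_n(2s)&\text{if } L\ge n^{1/2+\epsilon}.\end{cases}$$

*In the last case $\epsilon>0$ is arbitrary, and the constants and $n_0$ also depend on $\epsilon$.*

### 4.2 Discussion

Let $u\ge2$ and $r>s$. On the grid with $L_1=\lfloor c\sqrt{n/\log n}\rfloor$, the term $1/m$ is negligible, so $R_{\rm mul}\asymp\rho_n(r+s)$. Now take a multiple $L_2$ of $L_1$ with $L_2\ge n^{1/2+\epsilon}$. The new grid contains the old one, yet the risk rises to $\rho_n(2s)$. The method cannot discard the additional columns, because it does not know which ones they are.

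The lower bounds of order $\rho_n(2s)$ use a single network, which does not depend on $n$. Only $\Gamma$ varies. They therefore remain valid if the network is disclosed to the learner, whereas a functional method would then have risk $O(1/m)$.

The role of the dimension is geometric. Correlations between columns give coordinates of regularity $s$ on $Z$, and the proportion of columns in a region gives its volume. On a circle, volume is arc length, which fixes the coordinate up to an isometry. When $u\ge2$, there remains an infinite-dimensional family of volume-preserving changes of coordinates of regularity $s$. Seen through one of them, a smooth weight function has only regularity $s$.

Within this model, the claim of Rossi and Conan-Guez thus holds against every multivariate method for finely sampled images and volumes. For curves, the locations give no gain in minimax rate. Item 2 does not say, however, that a numerical MLP reaches the optimal rate.

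## 5 Alternative approaches

**Known locations.** The exponent in item 1 is the one found by Cai and Yuan (2012) for functional linear prediction, and this item serves as a benchmark. Yan and Yao (2026) give minimax rates for the linear model from sparse to dense designs. Their locations are known and their risk is evaluated on complete curves.

**Invariant algorithms.** Ng (2004), Li et al. (2021) and Warmuth et al. (2024) obtain lower bounds by noting that an invariant algorithm performs equally on all transformed versions of a problem. We use the same principle. Their hard problems are finite-dimensional, and unlabeled inputs do not reveal the transformation. Here the inputs reveal most of it, and the rate depends on what remains hidden.

**Latent positions.** Item 2 is in the spirit of stringing (Chen et al. (2011)) and of statistical seriation (Giraud et al. (2023), Issartel et al. (2024)). For i.i.d. latent positions, invariance under measure-preserving maps is familiar from graph limits (Lovász (2012)). Item 3 computes its exact cost for prediction. A grid has no such exact invariance, which is why theorem 2 is needed.

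**Shuffled observations.** Han and Niles-Weed (2024) bound the divergence between a shuffled product measure and its i.i.d. counterpart. Theorem 2 compares two shuffled products with each other. Its proof uses a local form of moment matching, a standard device for Gaussian mixtures (see Wu and Yang (2020)). We are not aware of an earlier version of this theorem or of the transition in item 4.

## 6 Conclusion

For smooth non-degenerate Gaussian inputs on a torus and weight functions of regularity $r\ge s$, we have determined the minimax cost of ignoring the measurement locations. It is at most a constant factor for curves and for coarse grids. When $u\ge 2$ and $r>s$, it is a power of $n$ for dense random designs and for fine grids.

The window between $\sqrt{n/\log n}$ and $n^{1/2+\epsilon}$ remains open. Our upper bounds use known regularities and are not claimed to be computationally efficient. The lower bounds are worst-case statements, in which the hardest covariance depends on $n$.

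## 7 Proofs

Since $s$ is an integer larger than $u/2+1$, the space $H^s$ is an algebra and embeds in $C^{1,1/2}$. By (1), admissible kernels are uniformly bounded. We denote by $e_1,\dots,e_u$ the unit vectors of $\mathbb R^u$. For $\mathbf z\in Z^m$ and an admissible $\Gamma'$, let

$$\Sigma(\mathbf z,\Gamma')=\big(\Gamma'(z_j,z_l)\big)_{j,l}+\sigma^2I .$$

Given the design, $Y^i$ has covariance $\Sigma=\Sigma(\mathbf x,\Gamma)$.

### Proof of theorem 1

We first show that covariances determine the local geometry.

**Lemma 1.** *There is $\delta_0>0$ such that, if $\Gamma$ is admissible and $\mathbf x$ is $\delta_0$-dense in $Z$, the map $\Psi(x)=(\Gamma(x,x_l))_{l\le m}$ satisfies*

$$c|x-y|\le\|\Psi(x)-\Psi(y)\|_\infty\le C|x-y|,\qquad \|\Psi(x+v)-\Psi(x)-D\Psi(x)v\|_\infty\le C|v|^{3/2}.$$

*In particular, $\|D\Psi(x)v\|_\infty\ge c|v|$.*

*Proof.* The functions $\Gamma(\cdot,x_l)$ are bounded in $\mathcal H_\Gamma$, hence in $C^{1,1/2}$. This gives both upper bounds.

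Let $x\neq y$, $h=\Gamma(x,\cdot)-\Gamma(y,\cdot)$ and $d=\|h\|_\Gamma$. The reproducing property gives $h(x)-h(y)=d^2$ and $|\theta_b(x)-\theta_b(y)|\le d\|\theta_b\|_\Gamma$. Hence $d\ge c|x-y|$ by $H_a$(2).

The function $g=h/d$ is bounded in $C^{1,1/2}$, and $|\nabla g|\ge d/|x-y|\ge c$ at some point. Moving from that point by a small fixed distance along the gradient shows that $\|g\|_\infty\ge c'$. As $g$ is Lipschitz, $\max_l|g(x_l)|\ge c'/2$ when $\delta_0$ is small. Thus $\|\Psi(x)-\Psi(y)\|_\infty\ge c'd/2$. ∎

Suppose that $(\mathbf x,\Gamma)$ and $(\mathbf z,\Gamma')$ both satisfy the hypotheses of the lemma, with maps $\Psi$ and $\Psi'$, and that

$$\max_{j,l}|\Gamma(x_j,x_l)-\Gamma'(z_j,z_l)|\le\delta. \tag{3}$$

Then $\|\Psi(x_j)-\Psi'(z_j)\|_\infty\le\delta$ for all $j$. For a constant $K\ge1$, it follows that

$$|x_j-x_l|\le K(|z_j-z_l|+\delta),\qquad |z_j-z_l|\le K(|x_j-x_l|+\delta). \tag{4}$$

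We now prove the theorem. If $L$ is below a constant, we list all enumerations of the grid. We may therefore assume that $L$ is large.

Let $\widehat\Sigma=\frac1n\sum_{i=1}^nY^i(Y^i)^\top$ and $\delta=C\sqrt{\log n/n}$. Since $m\le n^{u/2}$, Bernstein's inequality gives $\max_{j,l}|\widehat\Sigma_{jl}-\Sigma_{jl}|<\delta/2$ with probability at least $1-1/n$. We work on this event. Choose an enumeration $\mathbf z$ of the grid such that, for some admissible $\Gamma'$, all entries of $\Sigma(\mathbf z,\Gamma')-\widehat\Sigma$ are smaller than $\delta/2$ in absolute value. Then (3) holds. Moreover, $L\delta$ is as small as we wish if the constant $c$ of the theorem is small.

Let $\pi$ be the permutation of the grid that maps $z_j$ to $x_j$. Let $\Delta_a(z)\in L^{-1}\mathbb Z^u$ be the shortest representative of $\pi(z+e_a/L)-\pi(z)$. By (4), $|\Delta_a(z)|\le2K/L$. For all $a,b$, lemma 1 gives

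$$\Big\|\Psi'\big(z+\tfrac{e_a+e_b}L\big)-\Psi'\big(z+\tfrac{e_a}L\big)-\Psi'\big(z+\tfrac{e_b}L\big)+\Psi'(z)\Big\|_\infty\le CL^{-3/2}.$$

Replacing $\Psi'$ by $\Psi\circ\pi$ costs at most $4\delta$. Expanding $\Psi$ at $\pi(z)$ then yields

$$\big\|D\Psi(\pi(z))\big[\Delta_a(z+e_b/L)-\Delta_a(z)\big]\big\|_\infty\le C(L^{-3/2}+\delta).$$

By lemma 1, the bracket has length less than $1/L$. It belongs to $L^{-1}\mathbb Z^u$, so it vanishes.

Each $\Delta_a$ is therefore constant. Hence $x_j=Az_j+v$ for all $j$, where $A$ is an integer matrix with entries bounded by $2K$ and $v$ is a grid point. There are at most $Cm$ such pairs $(A,v)$. ∎

### Proof of theorem 2

The core of the proof is deterministic.

**Lemma 2.** *Let $u\ge2$, $L>2p$ and $1\le B\le L$, and let $\mathbf x$ be the grid. Let $Q\in C^{p+1}(Z^m)$ be invariant under permutations of its $m$ arguments. Assume that each partial derivative of $Q$ of order $j$, $1\le j\le p+1$, is bounded by $B^j$, and that $\|\partial^\alpha\chi\|_\infty\le B^{|\alpha|}$ for $|\alpha|\le p+1$. With $V$ given by (2),*

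$$\Big|\sum_{j=1}^mV(x_j)\cdot\nabla_{y_j}Q(\mathbf x)\Big|\le C\,L^{u+2}(B/L)^{p+1},$$

*where $C$ depends only on $p$ and $u$.*

*Proof.* By Lagrange interpolation, there are numbers $(a_i)_{|i|\le p}$ such that $\sum_ia_iR(i)=R'(0)$ for every polynomial $R$ of degree at most $p$. Replacing $a_i$ by $(a_i-a_{-i})/2$, we may assume that $a_{-i}=-a_i$. Define

$$D_bg(x)=L\sum_{|i|\le p}a_i\,g(x+ie_b/L).$$

Taylor's formula gives $\|D_b\chi-\partial_b\chi\|_\infty\le CB^{p+1}L^{-p}$.

For a grid point $x=x_j$, let $g_b(x)$ be the $b$-th component of $\nabla_{y_j}Q(\mathbf x)$. The sum to be bounded is $\sum_x(\partial_u\chi\,g_1-\partial_1\chi\,g_u)(x)$. Replacing $\partial_b\chi$ by $D_b\chi$ changes it by at most $CL^uB^{p+2}L^{-p}$, which is within the announced bound because $B\le L$. Summation by parts on the periodic grid gives

$$\sum_x(D_u\chi\,g_1-D_1\chi\,g_u)(x)=\sum_x\chi(x)\,\Lambda_x(Q),\qquad \Lambda_x(Q)=(D_1g_u-D_ug_1)(x).$$

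As $|\chi|\le1$, it remains to prove that

$$|\Lambda_x(Q)|\le CL^2(B/L)^{p+1}. \tag{5}$$

Fix $x$, and let $S$ be the set of indices of the $4p+1$ distinct points $x+ie_1/L$ and $x+ie_u/L$, $|i|\le p$. The functional $\Lambda_x$ is a directional derivative at $\mathbf x$. It involves only the variables $(y_j)_{j\in S}$, with coefficients whose absolute values sum to at most $CL$.

Freeze the other variables at their grid values, and lift those in $S$ to $\mathbb R^u$ near $x$. Let $P$ be the Taylor polynomial of degree $p$ of the resulting function at the diagonal point $(x,\dots,x)$. The point $(x_j)_{j\in S}$ lies within $C/L$ of this diagonal point, so $|\nabla(Q-P)|\le CB^{p+1}L^{-p}$ there. Thus (5) holds for $Q-P$, and it suffices to show that $\Lambda_x(P)=0$.

The diagonal point is fixed by permutations, so $P$ is symmetric in $(y_j)_{j\in S}$. It is therefore a polynomial in the power sums $\sum_{j\in S}R(y_j)$, where $R$ ranges over monomials of degree at most $p$. Indeed, $P$ is a linear combination of sums $\sum R_1(y_{j_1})\cdots R_l(y_{j_l})$ over distinct indices, of total degree at most $p$. Such a sum is a product of power sums minus sums of the same type with fewer factors, and we conclude by induction on $l$.

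Since $D_b$ is exact on polynomials of degree at most $p$,

$$\Lambda_x\Big(\sum_{j\in S}R(y_j)\Big)=(D_1\partial_uR-D_u\partial_1R)(x)=(\partial_1\partial_uR-\partial_u\partial_1R)(x)=0.$$

By the Leibniz rule, $\Lambda_x$ vanishes on every polynomial in these power sums, hence on $P$. ∎

We now prove the theorem. We may assume that $L>2p$, since the bound is otherwise trivial for large $C$. Let $\Phi=(G^0,\dots,G^n):Z\to\mathbb R^{n+1}$. Fix an event, and let $Q(\mathbf y)$ be its probability under $P_{\mathbf y}$. The function $Q$ is symmetric, and

$$Q(\mathbf y)=E\int\zeta(\Phi,v)\,\gamma\big(v-(\Phi(y_1),\dots,\Phi(y_m))\big)\,dv,$$

where $0\le\zeta\le1$ and $\gamma$ is the $N(0,\sigma^2I)$ density on $\mathbb R^{(n+1)m}$.

The derivative of $\gamma$ in directions $v_1,\dots,v_l$ has $L^1$ norm at most $C_l\sigma^{-l}\prod_i|v_i|$. The constant does not depend on the dimension, because rotation invariance reduces the computation to dimension at most $l$. By Fernique's theorem, $\|\Phi\|_{C^{p+1}}$ has moments of all orders. We may thus differentiate under the expectation, and $Q\in C^{p+1}$.

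By the chain rule, a partial derivative of $Q$ of order $j$ is bounded by a sum of at most $C$ terms of the form

$$C\,E\prod_{i=1}^l|\partial^{\alpha_i}\Phi(y_{j_i})|,\qquad |\alpha_i|\ge1,\quad\sum_i|\alpha_i|=j .$$

The hypothesis gives $E|\partial^\alpha\Phi(y)|^2\le2K^2n^{|\alpha|}$. By Hölder's inequality and the equivalence of Gaussian moments, each term is at most $Cn^{j/2}$.

Let $Q_\tau(\mathbf y)=Q(\phi^\tau(y_1),\dots,\phi^\tau(y_m))$, which is also symmetric. A derivative of $Q_\tau$ of order $j$ is a sum of at most $C$ terms. Each is a derivative of $Q$ of some order $l$, multiplied by $l$ derivatives of $\phi^\tau$ of total order $j$. It is therefore bounded by $Cn^{l/2}n^{(j-l)/2}=Cn^{j/2}$.

Finally, $\phi^{\tau+h}=\phi^\tau\circ\phi^h$ gives

$$\frac d{d\tau}Q(\phi^\tau(\mathbf x))=\sum_jV(x_j)\cdot\nabla_{y_j}Q_\tau(\mathbf x).$$

We apply lemma 2 to $Q_\tau/C$ and $\chi/K$ with $B=\sqrt n$, integrate in $\tau$, and take the supremum over events. ∎

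### Proof of theorem 3

The proof has six parts:

1. a reduction of the upper bounds to the construction of a dictionary;
2. the upper bounds for functional methods and for coarse grids;
3. the multivariate upper bound $\rho_n(2s)+1/m$, for every $u$ and both designs;
4. the upper bound for curves;
5. the lower bound for functional methods;
6. the lower bound $\rho_n(2s)$ for multivariate methods.

Since $R_{\rm mul}\ge R_{\rm fun}$, these cover all the claims. Note that $1/m\le1/n$ on the fine grids of item 4.

**part 1**

We split the training sample into halves of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. A *dictionary* is a finite set $\mathcal B\subset\mathbb R^m$ built without the second half and without $Y^0$. Consider the predictors

$$h(y)=U(w',\langle\beta_1,y\rangle_m,\dots,\langle\beta_k,y\rangle_m),$$

where $\beta_l\in\mathcal B$ and $w'$ belongs to a $1/n$-net of $W$ of polynomial size. Let $\hat h$ minimize the squared error on the second half. With $E_0$ the expectation over $(G^0,\varepsilon^0)$ only, put

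$$\mathrm{err}(f)=1\wedge\min_{\beta\in\mathcal B}E_0\big(\langle\beta,Y^0\rangle_m-\langle f,G^0\rangle\big)^2 .$$

**Lemma 3.** *If $\log|\mathcal B|\le N$, the risk of $\hat h(Y^0)$ is at most $C\sum_lE\,\mathrm{err}(f_l)+C(N+\log n)/n$.*

*Proof.* This is the usual argument for a finite class. Condition on the design and on $\mathcal B$. For a generic example, let $h^*(Y)=E[H(G)\mid Y]$, and let $\|\cdot\|$ be the $L^2$ norm for the law of $Y$. Hoeffding's lemma gives $E[e^{a(T-h^*)}\mid Y]\le e^{a^2}$.

Put $\ell_h=(T-h)^2-(T-h^*)^2$. Since $|h-h^*|\le2$,

$$Ee^{-\ell_h/8}\le Ee^{-(h-h^*)^2/16}\le e^{-\|h-h^*\|^2/20}.$$

We multiply over the second half, sum over $h$ and apply Jensen's inequality. This gives

$$E\Big[\frac{n_2}{20}\|\hat h-h^*\|^2-\frac18\sum_i\ell^i_{\hat h}\Big]\le C(N+\log n).$$

Also $E\sum_i\ell^i_{\hat h}\le n_2\min_h\|h-h^*\|^2$. The risk of any $h$ equals $\|h-h^*\|^2+E(h^*(Y)-H(G))^2$. The risk of $\hat h$ is thus at most $5/2$ times the smallest risk in the class, plus $C(N+\log n)/n$. We conclude because $U$ is bounded and Lipschitz. ∎

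We also need quadrature and entropy bounds. For $\mathbf z\in Z^m$, let $\mu_{\mathbf z}$ be its empirical measure and $D(\mathbf z)=\|\mu_{\mathbf z}-\mu\|_{-s}$. Let $G'$ have an admissible covariance and let $Y'=G'(\mathbf z)+\sigma\varepsilon$. By (1), $H_a$(1) and the algebra property of $H^s$,

$$E\big(\langle g(\mathbf z),Y'\rangle_m-\langle g,G'\rangle\big)^2\le C\|g\|_s^2\Big(D(\mathbf z)^2+\frac1m\Big),\qquad E\langle g,G'\rangle^2\le\kappa^2\|g\|_{-s}^2. \tag{6}$$

By the Cauchy–Schwarz inequality,

$$E\langle\beta,Y'\rangle_m^2\le C|\beta|_m^2. \tag{7}$$

Both designs satisfy $ED(\mathbf x)^2\le C/m$. For the random design, this holds because Dirac masses are bounded in $H^{-s}$. For the grid, $D(\mathbf x)^2=\sum_{q\in L\mathbb Z^u\setminus\{0\}}[q]^{-2s}\le CL^{-2s}$.

Let $R_0$ be a large constant. For $a>0$, the ball of radius $R_0$ in $H^a$ has a $\delta$-net for $\|\cdot\|_{-s}$, contained in the ball, of log-cardinality at most $C\delta^{-u/(a+s)}$ (Birman and Solomyak (1967)). We call $\mathcal N_a$ such a net with $\delta^2=\rho_n(a+s)$. Then

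$$\big(\log|\mathcal N_a|+\log n\big)/n\le C\rho_n(a+s). \tag{8}$$

**part 2**

A functional method can take $\mathcal B=\{g(\mathbf x):g\in\mathcal N_r\}$, in which case $\hat h$ is a functional MLP. By (6), $E\,\mathrm{err}(f_l)\le C(\rho_n(r+s)+1/m)$. Lemma 3 and (8) give the upper bound of item 1.

From now on, the methods we construct start by shuffling the columns and never use $\mathbf x$. They are therefore multivariate.

On a coarse grid, we apply theorem 1 to the first half and take $\mathcal B=\{g(\mathbf z)\}$, with $g\in\mathcal N_r$ and $\mathbf z$ in the list. With probability at least $1-1/n_1$, this dictionary contains the previous one. Its log-cardinality is larger by at most $C\log n$. This gives the first upper bound of item 4.

**part 3**

In this part and the next, if $m>n/100$ we keep only the first $\lfloor n/100\rfloor$ shuffled columns. We still write $m$ and $\mathbf x$ for the reduced design. This increases $1/m$ by at most $C/n$.

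For the grid, the reduced design is a sample without replacement. The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement (Hoeffding (1963), theorem 4, whose proof applies to vector-valued summands). Hence $ED(\mathbf x)^2\le C/m$ remains true.

Let $\widehat\Sigma=\frac1{n_1}\sum_{1\le i\le n_1}Y^i(Y^i)^\top$. We call a pair $(\mathbf z,\Gamma')$, with $\Gamma'$ admissible, *feasible* if

$$\tfrac12\Sigma(\mathbf z,\Gamma')\prec\widehat\Sigma\prec2\Sigma(\mathbf z,\Gamma')$$

in the order of symmetric matrices. The singular values of a standard Gaussian $n_1\times m$ matrix lie within $\sqrt m+a$ of $\sqrt{n_1}$ with probability at least $1-2e^{-a^2/2}$ (Davidson and Szarek (2001)). With $a=\sqrt{n_1}/10$, this shows that the true pair is feasible with probability at least $1-2e^{-cn}$.

We choose a feasible pair that minimizes $D(\mathbf z)$ to within $1/m$, or any pair if none is feasible, and set

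$$\mathcal B=\{g(\mathbf z):g\in\mathcal N_s\}.$$

Here and in part 4, the choice can be made measurably among countably many pairs whose images $(\mathbf z,\Sigma(\mathbf z,\Gamma'))$ are dense. Indeed, the criteria are continuous and the constraints are open.

Assume that the true pair is feasible, and write $\Sigma'=\Sigma(\mathbf z,\Gamma')$. Then $\Sigma\preceq4\Sigma'$ and $D(\mathbf z)\le D(\mathbf x)+1/m$. By (1) and $H_a$(2),

$$\theta_b(\mathbf x)\theta_b(\mathbf x)^\top\preceq C\Sigma\preceq 4C\Sigma'.$$

We have $\Sigma'=AA^*$, where $A:\mathcal H_{\Gamma'}\oplus\mathbb R^m\to\mathbb R^m$ maps $(g,v)$ to $g(\mathbf z)+\sigma v$. The last inequality thus says that $\theta_b(\mathbf x)=A(g_b,v_b)$ with $\|g_b\|_{\Gamma'}^2+|v_b|^2\le C$. Hence

$$\|g_b\|_s\le C,\qquad|\theta_b(\mathbf x)-g_b(\mathbf z)|_m\le Cm^{-1/2}.$$

Let $f$ be one of the weight functions. We can write $f=F(\theta_1,\dots,\theta_{2u})$ with $\|F\|_{C^s(\mathbb R^{2u})}\le C$. To do so, compose $f$ with the polar angles of the $u$ pairs of coordinates, and multiply by a fixed smooth cutoff equal to $1$ on the product of the unit circles.

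Put $g=F(g_1,\dots,g_{2u})$. For an integer $s>u/2$, Moser's inequality (Taylor (1996), chapter 13, section 3) and the Sobolev embedding give

$$\|g\|_s\le C\|F\|_{C^s}\big(1+\max_b\|g_b\|_s\big)^s .$$

So $\|g\|_s\le R_0$ if $R_0$ is large enough. As $F$ is Lipschitz, $|f(\mathbf x)-g(\mathbf z)|_m\le Cm^{-1/2}$.

Let $\tilde g\in\mathcal N_s$ satisfy $\|\tilde g-g\|_{-s}^2\le\rho_n(2s)$. Then $\langle\tilde g(\mathbf z),Y^0\rangle_m-\langle f,G^0\rangle$ equals

$$\langle(\tilde g-g)(\mathbf z),Y^0\rangle_m+\langle g(\mathbf z)-f(\mathbf x),Y^0\rangle_m+\big(\langle f(\mathbf x),Y^0\rangle_m-\langle f,G^0\rangle\big).$$

Since $\Sigma\preceq4\Sigma'$, the variance of the first term is at most four times its variance under the model $(\mathbf z,\Gamma')$. By (6), it is at most $C(\rho_n(2s)+D(\mathbf z)^2+1/m)$. The second term is bounded by (7) and the third by (6).

Altogether, $E\,\mathrm{err}(f)\le C(\rho_n(2s)+1/m)$. Lemma 3 and (8) give $R_{\rm mul}\le C(\rho_n(2s)+1/m)$.

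**part 4**

Let $u=1$, and let $\mathrm{disc}(\mathbf z)=\sup_J|\mu_{\mathbf z}(J)-\mu(J)|$, where $J$ ranges over arcs.

**Lemma 4.** *If $\mathbf x,\mathbf z\in(\mathbb R/\mathbb Z)^m$ have discrepancies at most $\delta$ and satisfy (4), there is an isometry $\iota$ of the circle such that $\max_j|x_j-\iota(z_j)|\le C\delta$.*

*Proof.* We may assume that $\delta$ is small. Rotate so that $x_1=z_1=0$, and represent points in $[0,1)$. Let $K_1=K(2K+1)$, $K_2=K(K_1+1)$ and $K_3=K(K_2+2)$. Let $I$ be the set of indices with $z_j\in[K_3\delta,1-K_3\delta]$, ordered by increasing $z_j$.

By (4), $x_j$ is at distance more than $K_2\delta$ from $0$ when $j\in I$. So on $I$, circular distances not exceeding $K_2\delta$ coincide with ordinary distances. Consecutive $z_j$ differ by at most $\delta$, hence consecutive $x_j$ differ by at most $2K\delta$.

We claim that if $i,j,l\in I$ come in this order, then $x_j$ is within $K_2\delta$ of the interval with ends $x_i$ and $x_l$. Suppose that $x_j$ is outside this interval. By symmetry, we may assume that $x_l$ lies between $x_i$ and $x_j$. Some index $i'$ between $i$ and $j$ then satisfies $|x_{i'}-x_l|\le2K\delta$. By (4), $z_l-z_j\le z_l-z_{i'}\le K_1\delta$, and therefore $|x_l-x_j|\le K_2\delta$. This proves the claim.

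The set $I$ contains all but $C\delta m$ indices. By the claim and the discrepancy bound, the points $x_j$ of its first and last indices are at least $1-C\delta$ apart in $[0,1)$. After a reflection, the first of them is at most $C\delta$. The claim then gives $x_j\le x_l+C\delta$ whenever $j$ precedes $l$ in $I$.

Counting the indices that precede $l$ gives $z_l\le x_l+C\delta$. Counting those that follow it gives $1-z_l\le1-x_l+C\delta$. Finally, if $l\notin I$, both $z_l$ and $x_l$ are within $C\delta$ of $0$ on the circle. ∎

Choose $(\mathbf z,\Gamma')$, with $\Gamma'$ admissible, that minimizes to within $1/n$ the criterion

$$\Delta(\mathbf z,\Gamma')=\mathrm{disc}(\mathbf z)+\max_{j,l}|\Sigma(\mathbf z,\Gamma')_{jl}-\widehat\Sigma_{jl}|.$$

Put $\delta=2\Delta(\mathbf x,\Gamma)+1/n$. Both discrepancies are at most $\delta$, and (3) holds. If $\delta\le\delta_0$, then (4) holds and lemma 4 applies. Otherwise the conclusion of that lemma is trivial.

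The Dvoretzky–Kiefer–Wolfowitz inequality gives $E\,\mathrm{disc}(\mathbf x)^2\le C/m$ for the random design. The same bound holds for the grid and, by Hoeffding's comparison, for the reduced grid. As $m\le n$, Bernstein's inequality then yields $E\delta^2\le C(1/m+\log n/n)$.

Take

$$\mathcal B=\{g(\pm\mathbf z+a):g\in\mathcal N_r,\ a\in n^{-1}\mathbb Z/\mathbb Z\}.$$

The functions of $\mathcal N_r$ are uniformly Lipschitz. So for each $g\in\mathcal N_r$, the vector $g(\mathbf x)$ is within $C\delta$ of $\mathcal B$ for $|\cdot|_m$. By (7) and part 2, $E\,\mathrm{err}(f_l)\le C(\rho_n(r+s)+1/m)$. Lemma 3 and (8) give the upper bound of item 2.

**part 5**

For the lower bounds, we may assume that $|\widehat T|\le1$. We only use networks of the form $H(g)=U_*(\langle f,g\rangle)$. If $A$ and $A'$ are centered and jointly Gaussian with variances at most $1$, then

$$E\big(U_*(A)-U_*(A')\big)^2\ge c\,E(A-A')^2. \tag{9}$$

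To see this, write $A$ and $A'$ as linear forms of a standard Gaussian vector of $\mathbb R^2$. On a small fixed disc centered at $0$, $H_b$(2) gives $|U_*(A)-U_*(A')|\ge c|A-A'|$. By rotation invariance, this disc carries a fixed fraction of $E(A-A')^2$.

*The reference field.* Let $t\ge s$ be an integer and $M\ge16$ an even integer. Constants may now depend on $t$, but not on $M$. Let $G$ be the stationary Gaussian field whose Fourier coefficients have variances

$$\lambda_q=\big([q]^{2s}+M^{2s-2t}[q]^{2t}\big)^{-1}.$$

Its kernel $\Gamma$ satisfies $\|g\|_\Gamma^2=\|g\|_s^2+M^{2s-2t}\|g\|_t^2$. Thus $\|g\|_s\le\|g\|_\Gamma$ and $\|\theta_b\|_\Gamma\le\sqrt2\|\theta_b\|_s$, so $\Gamma$ is admissible. We write $|f|_G^2=E\langle f,G\rangle^2$, and note that $|f|_G\le\|f\|_{-s}$. We take $t=s$, except for the grid design in part 6.

*The term $1/m$.* Let $f=1$. The variable $A=\langle1,G^0\rangle$ has variance in $[1/2,1]$ and is independent of $G^0-A$. Given $G^0-A$, the design and all the data, its variance is at least $c/m$. Let $A'$ be a conditionally independent copy of $A$. The risk of any method is at least $\frac12E(U_*(A)-U_*(A'))^2$, which is at least $c/m$ by (9).

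*A packing.* Fix a nonzero $b_0\in C_c^\infty((0,1)^u)$. Consider the $N=M^u/2$ cells $(a+[0,1]^u)/M$, with $a$ integer, that tile $\{0\le x_1\le1/2\}$. For $\omega\in\{-1,1\}^N$, put

$$b_\omega(x)=\sum_a\omega_ab_0(Mx-a),\qquad\psi_\omega=M^{-s}\partial_u^sb_\omega .$$

By the Varshamov–Gilbert lemma, there is a set $\Omega$ of at least $2^{N/8}$ sign vectors at mutual Hamming distance at least $N/8$. For $\omega\ne\omega'$ in $\Omega$, the function $v=\psi_\omega-\psi_{\omega'}$ satisfies $\|v\|_0\ge c$, $\|v\|_\Gamma\le CM^s$ and $\|v\|_{-s}\le CM^{-s}$. By (1), $|v|_G\ge\|v\|_0^2/\|v\|_\Gamma$. Hence

$$|\psi_\omega-\psi_{\omega'}|_G\asymp M^{-s}. \tag{10}$$

**Lemma 5.** *Let $(f_\omega)_{\omega\in\Omega}$ satisfy $\|f_\omega\|_\infty\le1$ and $|f_\omega-f_{\omega'}|_G\asymp M^{-\nu}$ for $\omega\ne\omega'$. Let $M$ be the smallest even integer above $C_1n^{1/(2\nu+u)}$, with $C_1$ a large constant. For inputs distributed as $G$, every functional method has risk at least $c\rho_n(\nu)$ for one of the targets $H_\omega=U_*(\langle f_\omega,\cdot\rangle)$.*

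*Proof.* We disclose the complete functions $G^i$. By Jensen's inequality, we may replace $\widehat T$ by its conditional expectation given $(G^i,T^i)_{i\ge1}$ and $G^0$. This averaging does not depend on $\omega$. The problem becomes the estimation of $H_\omega$ in $L^2$ of the law of $G$.

By (9), the $H_\omega$ are $cM^{-\nu}$-separated. The Kullback–Leibler divergence between two training samples is at most $CnM^{-2\nu}$, which is less than $\frac1{16}\log|\Omega|$ when $C_1$ is large. Fano's inequality (Tsybakov (2009), chapter 2) gives a risk of at least $cM^{-2\nu}$. ∎

Take $f_\omega=\eta M^{-r}\psi_\omega$, with a constant $\eta$ so small that $\|f_\omega\|_{C^r}\le1$. By (10), lemma 5 applies with $\nu=r+s$. This proves the lower bound of item 1.

**part 6**

Let $u\ge2$ and let $\eta\in(0,1]$ be a small constant. We will hide the signs $\omega$ in a change of coordinates.

*The warps.* Put $\chi_\omega=\eta M^{-2s}\partial_u^{s-1}b_\omega$. Let $V$ be the associated field (2), $\phi_\omega^\tau$ its flow, and $\phi_\omega=\phi_\omega^1$. The first component of $V$ is $V_1=\eta M^{-s}\psi_\omega$, and $\|V\|_\infty\le C\eta M^{-s}$.

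On each cell, in the coordinate $Mx-a$, the map $\phi_\omega^\tau$ is the flow of a fixed smooth compactly supported field at time $\pm\eta M^{1-s}\tau$. Hence

$$\|\phi_\omega^\tau-\mathrm{id}\|_{C^j}\le C\eta M^{j-s}\qquad(0\le j\le t,\ |\tau|\le1). \tag{11}$$

*Admissibility.* Let $G_\omega=G\circ\phi_\omega^{-1}$. Its reproducing kernel Hilbert space consists of the functions $g\circ\phi_\omega^{-1}$, with norm $\|g\|_\Gamma$. The chain rule, (11) with $j=s$ and the invariance of $\mu$ give

$$\|g\circ\phi_\omega^{-1}\|_s\le(1+C\eta)\|g\|_s\le(1+C\eta)\|g\|_\Gamma.$$

By (11), we also have $\|\theta_b\circ\phi_\omega-\theta_b\|_{C^j}\le C\eta M^{j-s}$ for $j\le t$. Therefore $\|\theta_b\circ\phi_\omega\|_\Gamma\le\sqrt2\|\theta_b\|_s+C\eta$. Since $\kappa\ge2$, the covariance of $G_\omega$ is admissible when $\eta$ is small.

*Separation.* Fix a smooth function $f$ with $\|f\|_{C^r}\le1$ and $f(x)=c_1x_1$ on $\{0\le x_1\le1/2\}$, where $c_1>0$. Let $f_\omega=f\circ\phi_\omega$. As the flow preserves each cell,

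$$f_\omega-f=c_1\int_0^1V_1\circ\phi_\omega^\tau\,d\tau .$$

For smooth $g$ and $0\le\tau\le1$, the invariance of $\mu$ gives

$$|\langle V_1\circ\phi_\omega^\tau-V_1,g\rangle|=|\langle V_1,g\circ\phi_\omega^{-\tau}-g\rangle|\le\|V\|_\infty^2\|g\|_1 .$$

It follows that

$$|f_\omega-f-c_1\eta M^{-s}\psi_\omega|_G\le C\eta^2M^{-2s}.$$

We now fix $\eta$ small enough. By (10), $|f_\omega-f_{\omega'}|_G\asymp M^{-2s}$ for $\omega\ne\omega'$ in $\Omega$. We choose $M$ as in lemma 5, with $\nu=2s$.

*Transfer.* Fix a multivariate method. For $\mathbf y\in Z^m$, let $\mathcal R_\omega(\mathbf y)$ be its risk when the inputs are copies of $G$ measured at $\mathbf y$ and the target is $U_*(\langle f_\omega,G\rangle)$. By lemma 5, some $\omega$ satisfies

$$E\,\mathcal R_\omega(\mathbf x)\ge c\rho_n(2s). \tag{12}$$

The function $f_\omega$ need not satisfy $H_b$(3). However, the problem with input $G_\omega$ and weight function $f$ satisfies both $H_a$ and $H_b$. Moreover,

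$$G_\omega(\mathbf x)=G(\phi_\omega^{-1}(\mathbf x)),\qquad\langle f,G_\omega\rangle=\langle f_\omega,G\rangle .$$

The risk of the method on this problem is therefore $E\,\mathcal R_\omega(\phi_\omega^{-1}(\mathbf x))$.

For the random design, $\phi_\omega^{-1}(\mathbf x)$ has the same law as $\mathbf x$. So (12) completes the proof of item 3.

For the grid with $L\ge n^{1/2+\epsilon}$, choose $p$ such that $(p+1)\frac{2\epsilon}{1+2\epsilon}\ge u+4$, and carry out the construction with $t=s+p+u$. We check the hypotheses of theorem 2.

- We have $E\|G\|_a^2<\infty$ for every $a<t-u/2$, and $t>p+1+u$. So $G$ has $C^{p+1}$ paths.
- For $0\le j\le t-s$, we have $\lambda_q\le[q]^{-2s}(M/[q])^{2j}$. Taking $j=|\alpha|-1$ gives, for $1\le|\alpha|\le p+1$,
$$E|\partial^\alpha G(x)|^2\le M^{2(|\alpha|-1)}\sum_q[q]^{2-2s}\le CM^{2(|\alpha|-1)}.$$
- By (11), $|\partial^\alpha\phi_\omega^\tau|\le CM^{|\alpha|-1}$ for the same $\alpha$. Also $|\partial^\alpha\chi_\omega|\le CM^{|\alpha|}$ for $|\alpha|\le p+1$.
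- Since $M\asymp n^{1/(4s+u)}$, we have $M\le\sqrt n$ for large $n$.

As $\sqrt n/L\le L^{-2\epsilon/(1+2\epsilon)}$, theorem 2 gives

$$\mathrm{TV}\big(P_{\mathbf x},P_{\phi_\omega^{-1}(\mathbf x)}\big)\le CL^{-2}\le C/n .$$

Shuffling the columns does not change the risk of a multivariate method. Hence $\mathcal R_\omega(\mathbf y)$ is the expectation under $P_{\mathbf y}$ of a fixed function with values in $[0,4]$. By (12),

$$\mathcal R_\omega(\phi_\omega^{-1}(\mathbf x))\ge c\rho_n(2s)-C/n\ge\tfrac c2\rho_n(2s)$$

for large $n$. This completes the proof of item 4 and of the theorem. ∎
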